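\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}

\def\R{\mathbb{R}}
\def\oS{\overline{S}}
\def\elsa{{\rm ELSA}}

\title{Linear self-attention as a nearly optimal\\ parallel computer for in-context learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructions of in-context algorithms by linear self-attention usually
treat one algorithm at a time. In this paper, we determine, up to small
factors, the worst-case cost of implementing an arbitrary one. We show
that extended linear self-attention of dimension $n$, with no softmax,
gating or feed-forward layer, works as a parallel computer with almost
$n^2$ processors. A computation of size $S$ (including the reading of
the prompt) and depth $D$ is implemented exactly by
$O(S^{1+\epsilon}/n^2+D(1+\log n/\log(h+1)))$ layers with $h$ heads,
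even under a causal mask. Here a product of two $k\times k$ matrices,
$k\le n$, contributes only $O(k^2)$ to the size. Lower bounds show that
$S/n^2$, $D$ and $\log n/\log(h+1)$ are each necessary. It follows that,
at constant or polylogarithmic depth, the number of parameters needed
for any task has the same exponent as its circuit size. Moreover, one
fixed module of naive linear self-attention, with dimension
$O(S^{1/2+\epsilon})$ and weights in $\{0,\pm1\}$, executes every
algorithm of size $S$ that is written in its prompt.
\end{abstract}

\section{Introduction}

A standard way to explain in-context learning is to show that the
forward pass of a transformer can run a learning algorithm on the prompt.
\cite{Oswald} has implemented a gradient descent step by linear
self-attention (LSA). \cite{Akyurek} has implemented gradient descent
and a closed-form update for ridge regression, and \cite{Bai} has
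treated a range of statistical procedures. More recent constructions
with linear attention include \cite{Hagiwara2026,Roy}. \cite{Lie} has
determined the depth at which linear attention represents polynomial
interactions through the Gram matrix, when the width and the number of
heads are unrestricted.

General-purpose constructions are also known. \cite{Giannou} has built a
looped transformer that executes one instruction per loop, using softmax
and ReLU layers. \cite{Sanford} has simulated massively parallel
computation by softmax attention and arbitrary token-wise maps.
\cite{Arora} has shown that gated convolutions simulate arithmetic
circuits efficiently, the entrywise product being a primitive of that
architecture. Each of these results uses a nonlinear component besides
matrix multiplication.

\cite{Hagiwara2025} has asked whether LSA itself is adequate for general
in-context computation, and has suggested that matrix multiplication is
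the essential ingredient. It has introduced the extended linear
self-attention (ELSA), which has bias matrices, and has used it to
implement gradient descent for ridge regression. It has left open the
implementation of other algorithms and the benefit of nonlinearity. It
has also noted the difficulty of fitting a closed-form solver into a
stack of identical modules.

The substance of this question is efficiency. Scalar operations are easy
to imitate, and diagonal matrices of order $n$ give $n$ of them in
parallel. However, a layer of dimension $n$ has about $n^2$ weights, so
this method spends $S^2$ weights on $S$ parallel operations. It is not
clear that matrix products can supply $n^2$ unrelated scalar products,
or route $n^2$ numbers arbitrarily. We show that they can, up to a
factor $n^\epsilon$, and obtain the following results.
\begin{itemize}
\item One fixed LSA module of dimension $O(S^{1/2+\epsilon})$ executes
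every circuit of size $S$ and depth $D$ in $O(D)$ iterations. The
circuit is given in the prompt (Theorem \ref{th:module}).
\item For every dimension $n\ge2$ and every number of heads, ELSA obeys
the time bound ``work divided by processors, plus depth'' of
\cite{Brent} with $n^2$ processors, up to small factors
(Theorem \ref{th:main}). In the worst case this is nearly optimal
(Theorem \ref{th:lower}).
\item Shallow ELSA networks are equivalent, task by task, to arithmetic
circuits in which a matrix product costs only as much as reading its
arguments (Theorem \ref{th:equiv}).
\end{itemize}
To our knowledge, these are the first nearly matching bounds for general
computation by linear attention alone.

Several tools are classical. That one matrix product contains many
independent scalar products follows from the constructions of
\cite{Behrend,RS}, and an approximate version is due to \cite{Strassen}.
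Our factorization of sparse matrices is a higher-radix form of that in
\cite{Dao}, which rests on \cite{Benes}. Our scheduling is in the spirit
of external-memory circuit evaluation \cite{Chiang}, and a circuit that
reads its program as an input goes back to \cite{Valiant}. The new point
is that the embedding behind the first tool can be carried out and
undone by a few attention layers. This gives entrywise products, which
in turn give arbitrary routing.

Section 2 constructs the basic matrix operations. Section 3 proves the
four theorems, and Section 4 concludes. The appendix treats nonlinear
networks, closed-form ridge regression and gradient descent.

\section{Matrix operations by extended linear self-attention}

\subsection{Some notations}

Let $H$ be an $m\times n$ matrix. Its rows are called tokens, and $n$ is
called the dimension. An ELSA head \cite{Hagiwara2025} is
\begin{align}
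\elsa_\theta(H)=(HW_3+B_3)(HW_1+B_1)^\top(HW_2+B_2),
\end{align}
with $n\times n$ weight matrices $W_l$ and $m\times n$ bias matrices
$B_l$. It is an LSA head if the biases vanish. Parameters that we do not
specify are zero. The $m\times m$ matrix $(HW_3+B_3)(HW_1+B_1)^\top$ is
the attention matrix. In a causal head, its entries above the diagonal
are replaced by zero. Heads are unmasked unless stated otherwise.

A layer with $h\ge1$ heads is the map
\begin{align}
H\mapsto H+\sum_{k=1}^h\elsa_{\theta_k}(H).
\end{align}
A network is a composition of $L$ layers and has $3Lh(n^2+mn)$
parameters. A task is a map $F:\R^{N\times d}\to\R^{N\times d}$. A
network computes $F$ if, when $X$ is put in the upper left corner of a
zero matrix, $F(X)$ appears in the lower left corner of the output.

We identify a small matrix with its extension by zeros, write $\odot$
for the entrywise product, and set
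\begin{align}
p=\lfloor n/2\rfloor,\qquad \tau=1+\frac{\log n}{\log(h+1)}.
\end{align}

\subsection{Matrix programs}

A matrix program is a sequence of instructions. Each defines a new
$p\times p$ matrix $Z$ from earlier ones in one of three ways:
\begin{align}
\label{eq:instr}
Z=C,\qquad Z=\sum_{k=1}^{h+1}A_kX_kA_k',\qquad Z=XY.
\end{align}
We call the fixed matrix $C$ a constant and the fixed matrices
$A_k,A_k'$ coefficients.

A head with only $B_3,B_1,W_2$ nonzero outputs $B_3B_1^\top HW_2$.
Hence one layer can copy a submatrix of at most $n$ rows to an empty
place, or erase it. This is a form of the mask and move operation of
\cite{Akyurek,Hagiwara2025}. A causal mask affects neither erasing nor
copying to rows below the source.

A cell is a set of $p$ consecutive tokens. It stores a matrix in its
first $p$ columns.

\begin{property}
\label{pr:instr}
Suppose that the operands of an instruction are stored in cells, that
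the cell of $Z$ is zero, and that columns $p+1,\ldots,2p$ of $H$ are
zero. Then at most three layers write $Z$ and change nothing else. If
the cell of $Z$ lies below those of the operands, the layers may be
causal.
\end{property}
\begin{proof}
Let $R_X$ be the $m\times p$ matrix that has $I_p$ in the rows of the
cell of $X$ and zeros elsewhere. Let $E_1$ and $E_2$ consist of columns
$1,\ldots,p$ and $p+1,\ldots,2p$ of $I_n$. Then $X=R_X^\top HE_1$.

The choice $B_1=B_3=R_ZE_1^\top$ and $B_2=R_ZCE_1^\top$ outputs
$R_ZCE_1^\top$. This is the first instruction. The choice
\begin{align}
\label{eq:linear-head}
B_3=R_ZAE_1^\top,\qquad B_1=R_XE_1^\top,\qquad W_2=E_1A'E_j^\top
\end{align}
outputs $R_ZAXA'E_j^\top$. With $j=1$, two layers give the second
instruction, since $h+1\le 2h$.

For the third instruction, we first use (\ref{eq:linear-head}) with
$j=2$ to make $HE_2=R_ZX$. The head with $W_3=E_2E_1^\top$,
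$B_1=R_YE_1^\top$ and $W_2=E_1E_1^\top$ then outputs
\begin{align}
R_ZXR_Y^\top HE_1E_1^\top=R_ZXYE_1^\top .
\end{align}
A third layer subtracts what the first one added.

If the cell of $Z$ lies below the operands, all these attention matrices
are lower triangular.
\end{proof}

\begin{property}
\label{pr:sum}
If $X$, $A_k$ and $A_k'$ have order at most $p/q$, then
$\sum_{k=1}^qA_kXA_k'$ is computed by $O(\tau)$ instructions.
\end{property}
\begin{proof}
From the block diagonal matrix $I_a\otimes X$, one instruction gives
$I_{a'}\otimes X$ with $a'=\min\{(h+1)a,q\}$. After $O(\tau)$
instructions we have $I_q\otimes X$. We multiply it on the left by
$[A_1\ \cdots\ A_q]$ and on the right by the block column formed by
$A_1',\ldots,A_q'$.
\end{proof}

\subsection{Entrywise and blockwise products}

Let $X$ and $Y$ be $s\times s$ arrays of $k\times k$ blocks. We define
$X\odot_kY$ as the array whose $(x,y)$ block is $X[x,y]\,Y[x,y]$. It
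consists of $s^2$ unrelated matrix products, and $\odot_1=\odot$.

We fix an integer $u\ge4$, on which the constants in $O(\cdot)$ may
depend. For sufficiently large $n$, let $b$ be the largest power of two
such that
\begin{align}
\label{eq:b}
3^{u+3}(u+1)^2b^{u+5}\le p,
\end{align}
and set $r=b^u$. Then $n=O(rb^5)$, so $r$ is close to $n$ in exponent
when $u$ is large.

\begin{property}
\label{pr:hadamard}
Let $s$ and $k$ be powers of $b$ with $sk\le br$. Then $X\odot_kY$ is
computed by $O(\tau)$ instructions whose coefficients have entries in
$\{0,1\}$.
\end{property}
\begin{proof}
The case $s=1$ is one instruction. Let $s=b^v$ with $1\le v\le u+1$. We
write block indices as digit vectors $x,y\in\{0,\ldots,b-1\}^v$ and
define
\begin{align}
\bar x=(x,0),\qquad \hat y=(y,\|y\|^2).
\end{align}
Set $q=3vb^2$. We work with arrays of blocks whose rows and columns are
labelled by
\begin{align}
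\Lambda=\{0,\ldots,3b-1\}^v\times\{0,\ldots,q-1\}.
\end{align}
Their order is $|\Lambda|k=3^vqsk$, which is at most $p/q$ by
(\ref{eq:b}).

Consider the operation that moves each block by adding the $j$-th
coordinate of its row label to the $j$-th coordinate of its column
label. Blocks that leave $\Lambda\times\Lambda$ are discarded. This
operation has the form $Z\mapsto\sum_aA_aZA_a'$. Here $A_a$ keeps the
block rows whose $j$-th coordinate is $a$, and $A_a'$ shifts the $j$-th
coordinate of the column label by $a$. There are at most $q$ terms, so
Property \ref{pr:sum} applies. Subtraction, and exchanging the roles of
rows and columns, are handled in the same way. By treating the $v+1$
coordinates in turn, each of the injective moves
\begin{align}
\label{eq:shear}
(\mu,\nu)\mapsto(\mu,\nu+\mu),\qquad
(\mu,\nu)\mapsto(\mu+\nu,\nu),\qquad
(\mu,\nu)\mapsto(\mu,\nu-\mu)
\end{align}
costs $O(\tau)$ instructions.

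One instruction relabels rows and columns so that $X[x,y]$ is at
$(\bar x,\hat y)$, and we do the same for $Y$. By (\ref{eq:shear}), we
obtain arrays $X'$ and $Y'$ whose only possibly nonzero blocks are
\begin{align}
X'[\bar x,\ \bar x+\hat y]=X[x,y],\qquad
Y'[\bar x+\hat y,\ \bar x+2\hat y]=Y[x,y].
\end{align}
All these labels lie in $\Lambda$. We now form the ordinary product
$X'Y'$. Its block at $(\bar x,\bar x+2\hat y)$ is the sum of
$X[x,y_1]Y[x_2,y_2]$ over the solutions of
\begin{align}
\bar x+\hat y_1=\bar x_2+\hat y_2,\qquad
\bar x_2+2\hat y_2=\bar x+2\hat y.
\end{align}
These equations imply $\hat y_1+\hat y_2=2\hat y$, that is,
$y_1+y_2=2y$ and $\|y_1\|^2+\|y_2\|^2=2\|y\|^2$. Therefore
\begin{align}
\|y_1-y_2\|^2=2\|y_1\|^2+2\|y_2\|^2-\|y_1+y_2\|^2=0.
\end{align}
The only solution is $y_1=y_2=y$ and $x_2=x$, so the block equals
$X[x,y]Y[x,y]$. The third move in (\ref{eq:shear}) sends it to
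$(\bar x,2\hat y)$. A last instruction selects the rows $\bar x$ and the
columns $2\hat y$.
\end{proof}

If an arbitrarily small error is allowed, a constant factor in the order
is enough. The scaling below is that of \cite{Strassen}.

\begin{property}
\label{pr:approx}
Let $3sk\le p$. For each $\eta>0$ there is a program of $O(\log n)$
instructions whose output tends to $X\odot_kY$ as $\eta\to0$, uniformly
on compact sets. The implied constant is absolute.
\end{property}
\begin{proof}
We use the integer labels $0,\ldots,3s-1$, with $\bar x=x$ and
$\hat y=y$. A move in (\ref{eq:shear}) is performed by adding or
subtracting the binary digits of one label, with their place values, one
at a time. Each digit takes a sum of two terms, which is one
instruction.

We multiply block column $y$ of $X$ and of $Y$ by $\eta^{y^2}$ and
proceed as in the previous proof. We then multiply block column $y$ of
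the result by $\eta^{-2y^2}$. A term with $y_1+y_2=2y$ carries the
factor $\eta^{(y_1-y_2)^2/2}$. This factor is $1$ for the desired term
and tends to zero for the others.
\end{proof}

\subsection{Sparse linear maps}

We number the entries of an $r\times r$ matrix row by row as
$0,\ldots,r^2-1$. A position has $t=2u$ digits in base $b$, digit $0$
being the lowest. A stage at digit $j$ is a linear map in which each
output entry depends only on the $b$ positions that agree with it
outside digit $j$. The transpose of a stage is a stage. We call a linear
map on $r\times r$ matrices sparse if its $r^2\times r^2$ matrix has at
most $r^2$ nonzero entries.

\begin{property}
\label{pr:sparse}
Every sparse map is a composition of at most $16u$ stages and is
computed by $O(\tau)$ instructions. The program depends on the map only
through one constant per stage, and its coefficients have entries in
$\{0,1\}$.
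\end{property}
\begin{proof}
We first recall from \cite{Benes} that a permutation is a composition of
$2t-1$ permutation stages, at digits $t-1,\ldots,1,0,1,\ldots,t-1$.
Indeed, for each entry, join the lower $t-1$ digits of its source to
those of its destination. This bipartite multigraph is $b$-regular, so
it has a proper edge colouring with $b$ colours. We change the top digit
of each entry to its colour, permute the lower digits recursively within
each colour, and then change the top digit to its final value.

Next we consider a spreading map $z_e=x_{\phi(e)}$, $0\le e<s$, where
$\phi(e+1)-\phi(e)\in\{0,1\}$ and the remaining outputs are zero. Let
$\pi_j(e)$ be the position that has the $j$ lowest digits of $\phi(e)$
and the other digits of $e$. Then $\pi_t(e)=\phi(e)$ and $\pi_0(e)=e$.
Suppose that $\pi_j(e)=\pi_j(e')$. Then
\begin{align}
|\phi(e)-\phi(e')|\le|e-e'|<b^j,\qquad
\phi(e)\equiv\phi(e')\pmod{b^j},
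\end{align}
so $\phi(e)=\phi(e')$. Hence, for $j=t-1,\ldots,0$, a stage at digit $j$
can put $x_{\phi(e)}$ at every position $\pi_j(e)$, by copying from
$\pi_{j+1}(e)$ for one such $e$. A spreading map thus takes $t$ stages.

A sparse map is now obtained in six steps. We permute the inputs that
are used to the front, and spread them so that there is one copy for
each nonzero matrix entry. We multiply each copy by that entry, and
permute the results so that those for the same output are consecutive.
We add these by a transposed spreading map, and permute the sums to
their places. This takes $3(2t-1)+2t+1\le16u$ stages, in a fixed order
of digits.

Finally, a stage at digit $j$ has the form
\begin{align}
X\mapsto\sum_{a=0}^{b-1}M_a\odot T_a(X),
\end{align}
where $T_a$ shifts digit $j$ cyclically by $a$. Each $T_a$ is a
permutation of the rows or of the columns. Property \ref{pr:sum}
therefore gives the $r\times br$ matrix $[T_0(X)\ \cdots\ T_{b-1}(X)]$.
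Property \ref{pr:hadamard} multiplies it entrywise by the constant
$[M_0\ \cdots\ M_{b-1}]$, and one instruction adds the $b$ blocks.
\end{proof}

\section{Implementation of general algorithms}

\subsection{Matrix circuits}

A matrix circuit is an acyclic circuit whose wires carry real numbers.
It has two kinds of gates.
\begin{itemize}
\item An affine gate outputs $c_0+\sum_ic_iz_i$. It has fixed real
numbers $c_i$ and any number of arguments, possibly none.
\item A product gate of order $k$ receives two $k\times k$ matrices on
$2k^2$ wires and outputs the $k^2$ entries of their product.
\end{itemize}
Each argument of a gate and each output of the circuit has one wire,
which comes from an input or from an output of a gate. The size $S$ is
the total number of inputs, gates and wires. The level of a gate is the
largest number of gates on a path ending at it, and the depth $D\ge1$ is
the largest level. Ordinary arithmetic circuits are the case $k=1$. In
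general $S$ measures the amount of data handled, which can be far
smaller than the number of scalar operations.

Let $c\ge4$ be an absolute constant, a power of two, which is specified
in Section \ref{sec:any}. We assume $r\ge c$. Let $K$ be the set of
powers of $b$ that do not exceed $r/c$. A circuit is regular if the
orders of all its product gates lie in $K$. We set
\begin{align}
\gamma=bn/r=O(b^6).
\end{align}

\begin{property}
\label{pr:regular}
A circuit of size $S$ and depth $D$ with orders at most $n$ is
equivalent to a regular circuit of size $O(\gamma S)$ and depth at most
$3D$.
\end{property}
\begin{proof}
For a gate of order $k$, let $k'$ be the largest element of $K$ with
$k'\le k$, and let $g=\lceil k/k'\rceil$. Since $\max K>r/(cb)$, we have
$g=O(\gamma)$. After padding by zeros, block multiplication replaces the
gate by $g^3$ gates of order $k'$ and $k^2$ sums of $g$ terms. As
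$gk'\le2k$, this has size $O(gk^2)$ and depth at most three.
\end{proof}

\begin{property}
\label{pr:round}
Consider a regular circuit of size at most $r^2$ and depth $D$. Assign
its inputs, the outputs of its gates and its outputs to distinct entries
of an $r\times r$ matrix $Z$. There is a program of $O(\tau)$
instructions that updates $Z$, such that all these entries are correct
after $D+1$ or more updates if the inputs are correct initially. The
program depends on the circuit and the assignment only through $O(1)$
constants.
\end{property}
\begin{proof}
The update evaluates all gates at once:
\begin{align}
\label{eq:round}
Z\mapsto \mathcal{A}(Z)+C+
\sum_{k\in K}\mathcal{G}_k\bigl(\mathcal{P}_k(Z)\odot_k\mathcal{Q}_k(Z)\bigr).
\end{align}
The term $\mathcal{A}(Z)+C$ keeps the inputs, evaluates the affine gates
and copies values along the output wires. The maps $\mathcal{P}_k$ and
$\mathcal{Q}_k$ arrange the two arguments of the gates of order $k$ as
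corresponding blocks of two $r\times r$ matrices. This is possible since
there are at most $(r/k)^2$ such gates. The map $\mathcal{G}_k$ sends
the products to their assigned entries.

All these linear maps are sparse, and $|K|\le u$. Properties
\ref{pr:hadamard} and \ref{pr:sparse} therefore give the program. By
induction, the gates of level at most $j$ are correct after $j$ updates.
One more update gives the outputs.
\end{proof}

\subsection{Implementation by a common module}

We first show that neither the weights nor the biases need to depend on
the algorithm.

\begin{theorem}
\label{th:module}
Fix $\epsilon>0$. For all $S$ and $h$ there is a module $\mathcal{M}$ of
$O(1+\log S/\log(h+1))$ LSA layers with $h$ heads, whose dimension and
number of tokens are $O(S^{1/2+\epsilon})$ and whose weights lie in
$\{0,\pm1\}$, with the following property.

Let $N,d\le\sqrt S$, and let $F:\R^{N\times d}\to\R^{N\times d}$ have a
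matrix circuit of size at most $S$ and depth $D$. Then there is a matrix
$\Pi$ such that, for every $X$ and every $j\ge3D+1$, the iterate
$\mathcal{M}^j(\Pi+X)$ contains $F(X)$ in rows $N+1,\ldots,2N$ and
columns $1,\ldots,d$.
\end{theorem}
\begin{proof}
Choose $u$ with $(u+5)/(2u-6)\le1/2+\epsilon$. Let $b\ge c$ be the
smallest power of two with $b^{2u-6}\ge C_0S$, where $C_0$ is a large
constant depending on $u$. Define $p$ by equality in (\ref{eq:b}) and
set $n=2p$. Then $n=O(S^{1/2+\epsilon})$ and $r\ge2\sqrt S$. Every gate
has order at most $\sqrt S\le n$. By Property \ref{pr:regular}, $F$ has
a regular circuit of depth at most $3D$ and size $O(b^6S)\le r^2$.

We apply Property \ref{pr:round}, with $Z$ in the first cell and with
the inputs and outputs at the stated positions. The $O(1)$ constants are
stored in cells of $\Pi$, so that the remaining instructions do not
depend on the circuit. We implement them by Property \ref{pr:instr}.
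Only $O(1)$ intermediate matrices are needed at any time, so we erase
and reuse cells and have $m=O(p)$. The module ends by replacing $Z$ with
its update and erasing the working cells. All its weights and biases lie
in $\{0,\pm1\}$.

To remove the biases, we append the columns of $I_m$ to $\Pi$ and use
\begin{align}
[H\ \ I_m]\begin{bmatrix}W_l&0\\ B_l&0\end{bmatrix}=[HW_l+B_l\ \ 0].
\end{align}
The resulting LSA head outputs $[\elsa_\theta(H)\ \ 0]$, and the skip
connection preserves $I_m$. The dimension becomes $n+m=O(n)$.
\end{proof}

\subsection{Implementation under an arbitrary dimension}
\label{sec:any}

We now allow the circuit to be much larger than $n^2$. A page is a list
of $\beta=r^2/c$ numbers, kept in the first $r/c$ rows of an $r\times r$
matrix. A longer list is stored in consecutive pages. A page operation
computes $O(1)$ new pages from $O(1)$ old ones by a regular circuit of
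size $O(\beta)$ and depth $O(1)$. To update a page means to create a new
version of it.

The constants in this definition are those arising in the next proof,
and they do not depend on $c$. We choose $c$ so that the size is at most
$c\beta=r^2$. By Properties \ref{pr:sparse} and \ref{pr:round}, a page
operation then costs $O(\tau)$ instructions.

\begin{property}
\label{pr:pages}
A regular circuit of size $S$ and depth $D$, whose inputs and outputs
are lists, is evaluated by
\begin{align}
O\bigl(D+(S/\beta)\log(2+S/\beta)\log(2D)\bigr)
\end{align}
page operations. The implied constant is absolute.
\end{property}
\begin{proof}
Write $\psi(s)=1+(s/\beta)\log(2+s/\beta)$.

\emph{Rearrangement.} From $O(1)$ lists of total length $s$, we can
select distinct entries and list them in any order by $O(\psi(s))$
operations. To see this, pad the lists to $q=O(1+s/\beta)$ pages, where
$q$ is a power of two. Factor a suitable permutation of the $q\beta$
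positions as in the proof of Property \ref{pr:sparse}, in base two. Each
of the $2\log_2q$ outer stages acts within pairs of pages. The inner
stages together act within single pages.

\emph{One level.} Let $s$ count the gates of a level and the wires
incident to them. From the values on the incoming wires, we obtain those
on the outgoing wires by $O(\psi(s))$ operations, as follows.
\begin{itemize}
\item We rearrange the incoming values into a list for the affine gates
and a list for the product gates, each sorted by gate.
\item We initialize the values of the affine gates by their constant
terms, placing gates without arguments last. Each page of incoming
values contributes to at most $\beta$ consecutive gates, so it updates
at most two pages.
\item A product gate has at most $2(r/c)^2\le\beta/2$ incoming wires. We
divide these gates into $O(1+s/\beta)$ consecutive groups with at most
$\beta$ incoming wires each. A group reads at most two pages and updates
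at most two pages.
\item We rearrange the computed values to remove the unused ones, and
sort the outgoing wires by their sources. Each page of outgoing values
is then copied from at most two pages.
\end{itemize}
The last step also puts the inputs of the circuit on their wires.

\emph{All levels.} For an interval $J$ of levels, let ${\rm in}(J)$ be
the wires that enter $J$ from outside and ${\rm out}(J)$ those that
leave it. Let $s_J$ count the gates in $J$ and the wires incident to
them. We compute ${\rm out}(J)$ from ${\rm in}(J)$ recursively, by
splitting $J$ into halves $J_1$ and $J_2$. We have
\begin{gather}
{\rm in}(J_1)\subset{\rm in}(J),\qquad
{\rm in}(J_2)\subset{\rm in}(J)\cup{\rm out}(J_1),\notag\\
{\rm out}(J)\subset{\rm out}(J_1)\cup{\rm out}(J_2).
\end{gather}
Besides the two recursive calls, we therefore need three rearrangements,
each of cost $O(\psi(s_J))$. There are fewer than $2D$ intervals. At
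each depth of the recursion, a wire is incident to at most two of them,
so $\sum_Js_J=O(S\log(2D))$. Summing $\psi(s_J)$, and adding a final
rearrangement for the outputs, gives the claim.
\end{proof}

The following is our main result. The term $(N+d)n$ in $\oS$ accounts
for reading the prompt and writing the answer.

\begin{theorem}
\label{th:main}
Let $n\ge\max\{2,d\}$ and $h\ge1$. Suppose that
$F:\R^{N\times d}\to\R^{N\times d}$ has a matrix circuit of size $S$ and
depth $D$ whose product gates have order at most $n$. Set
$\oS=S+(N+d)n$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, a network of dimension $n$ with $h$
heads computes $F$ exactly with
\begin{align}
\label{eq:main}
L\le C_\epsilon\left(\frac{\oS^{1+\epsilon}}{n^2}
+D\left(1+\frac{\log n}{\log(h+1)}\right)\right)
\end{align}
layers, where $C_\epsilon$ depends only on $\epsilon$. Its weight
matrices have entries in $\{0,1\}$.
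\item[(ii)] On any compact set, a network of dimension $n$ with one head
approximates $F$ to any accuracy with $L\le C(\oS/n^2+D)\log^5\oS$
layers, where $C$ is an absolute constant.
\end{enumerate}
In both cases $m\le3nL$ tokens suffice, and the network gives the same
output with and without a causal mask.
\end{theorem}
\begin{proof}
(i) Fix $u>\max\{3,18/\epsilon\}$, and first let $n$ be large enough
that $b\ge c$. We cover the $N\times d$ prompt by $q$ tiles with $r/c$
rows and $r$ columns. Since $n/r\le\gamma$ and $d\le n$,
\begin{align}
q\le(1+cN/r)(1+d/r)=O(1+\gamma^2\oS/n^2).
\end{align}
In $2q$ layers we copy each tile to its own cell and erase it from the
prompt. Columns $p+1,\ldots,2p$ are now zero, as Property \ref{pr:instr}
requires. At the end, $q$ layers will copy the output tiles to the last
$N$ tokens.

We make the circuit regular by Property \ref{pr:regular}, and regard the
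padding of the tiles as additional inputs and outputs. The resulting
size $S'=O(\gamma S+q\beta)$ satisfies
\begin{align}
S'/\beta=O(1+\xi),\qquad \xi=\gamma^3\oS/n^2.
\end{align}
Property \ref{pr:pages} gives $O(D)$ page operations if $\xi\le1$, and
in every case
\begin{align}
\label{eq:count}
O(D+\xi\log^2\oS)
\end{align}
page operations. Each costs $O(\tau)$ layers. Since $n\le\oS$, we have
$\tau=O(\log\oS)$ and $\gamma^3=O(b^{18})=O(\oS^{18/u})$. This proves
(\ref{eq:main}).

We give every instruction a new cell below all earlier cells and above
the output tokens. All attention matrices are then lower triangular.
There are at most $L$ cells, and $N\le qr\le nL$, so $m\le3nL$. The
numbers in the circuit occur only in constants, and hence only in
biases.

If $n$ is below the constant threshold, we take cells of one entry and
expand every gate into scalar operations. This takes
$O(nS)=O(\oS/n^2)$ instructions.

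(ii) Bounded $n$ is treated as above. Otherwise we repeat the
construction with $b=2$ and with $r=2^u$ the largest power of two such
that $6r\le p$. We use Property \ref{pr:approx} in place of Property
\ref{pr:hadamard}, which is allowed since $3br\le p$. Now $\gamma=O(1)$
and $u=O(\log n)$. A stage costs $O(\log n)$ instructions, a sparse map
costs $O(\log^2n)$, and the update (\ref{eq:round}) costs $O(\log^3n)$,
all with absolute constants. Multiplying by (\ref{eq:count}) gives the
bound. The output is a fixed finite composition of polynomial maps and
of the approximate products. It therefore tends to $F$ uniformly on
compact sets as $\eta\to0$.
\end{proof}

\subsection{Lower bounds}

The next bounds hold for unmasked networks with any number of tokens and
any real parameters. They also hold if the input is padded by a fixed
matrix instead of zeros. Part (ii) is a real-valued version of the
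communication arguments in \cite{Sanford}, and part (iv) is the familiar
degree bound; see \cite{Levine,Lie}.

\begin{theorem}
\label{th:lower}
Consider a network of dimension $n$ with $h$ heads and $L$ layers, on
$N\times d$ prompts $X$.
\begin{enumerate}
\item[(i)] If it computes $X\odot X$, then $2Ln^2\ge Nd$, regardless of
$h$.
\item[(ii)] Let $N$ be even, and let $U$ and $V$ be the upper and lower
halves of $X$. If a fixed output entry approximates $\|U-V\|_F^2$ with
error less than $2$ on $[-1,1]^{N\times d}$, then $4Lhn^2\ge Nd$. This
remains true if arbitrary continuous token-wise maps are inserted
between the layers.
\item[(iii)] If $N=d$ and it computes $X\odot I_d$, then
$(3h+1)^L\ge d$.
\item[(iv)] If it computes the $2^D$-th power of an entry, then
$3^L\ge2^D$.
\end{enumerate}
\end{theorem}
\begin{proof}
For head $k$ of a layer, define the $n\times n$ matrix
\begin{align}
\Gamma_k=(HW_{k,1}+B_{k,1})^\top(HW_{k,2}+B_{k,2}).
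\end{align}

(i) Set $G=H^\top H$ and $M=\sum_kW_{k,3}\Gamma_k$. The layer outputs
\begin{align}
H+HM+\sum_kB_{k,3}\Gamma_k,
\end{align}
and $\Gamma_k-W_{k,1}^\top GW_{k,2}$ is affine in $H$. Hence, among
inputs with given $G$ and $M$, the layer agrees with an affine map. Let
$\Phi(X)\in\R^{2Ln^2}$ list the pairs $(G,M)$ of all layers. On each
fibre of $\Phi$, the whole network agrees with an affine map. The points
of a fibre thus satisfy
\begin{align}
x_i^2=\ell_i(x),\qquad i=1,\ldots,Nd,
\end{align}
with affine functions $\ell_i$. These equations reduce every polynomial
to a combination of squarefree monomials. The polynomial functions on
the fibre therefore form a finite-dimensional space, and the fibre is
finite. If $2Ln^2<Nd$, however, the constant rank theorem, applied where
the derivative of $\Phi$ has maximal rank, gives a fibre that contains a
curve.

(ii) Divide the tokens into the first $N/2$ and all the others. Each
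$\Gamma_k$ is the sum of a contribution from each group, and the groups
interact only through these contributions. Let $\Psi(U)\in\R^{2Lhn^2}$
list all of them when $V=U$. Suppose that $2Lhn^2<Nd/2$. The
Borsuk--Ulam theorem gives a point $U$ on the boundary of the cube with
$\Psi(U)=\Psi(-U)$. By induction on the layers, on the input $(U,-U)$
the first group evolves as it does on $(U,U)$, and the second group as
it does on $(-U,-U)$. The output entry is therefore less than $2$, while
the correct value is $4\|U\|_F^2\ge4$. This is a contradiction.

(iii) If $H-H'$ has rank $\rho$, each of the three factors of a head
changes by rank at most $\rho$. By telescoping, the outputs of a layer
differ by rank at most $(3h+1)\rho$. The all-ones matrix and the zero
matrix differ by rank one, and their images differ by $I_d$.

(iv) A layer is a polynomial map of degree at most three.
\end{proof}

The tasks in (i)--(iii) have circuits of size $O(Nd)$ and constant
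depth, and the task in (iv) has depth $D$. Taking $d=n\le N$, we see
that each of $\oS/n^2$, $\log n/\log(h+1)$ and $D$ is necessary in
(\ref{eq:main}), up to a constant factor. If $h\ge n^a$ for a fixed
$a>0$, or if $D$ is bounded, the only gap is the factor $\oS^\epsilon$
in the first term. Part (i) with $N=d=\Theta(\sqrt S)$ also shows that
the exponent $1/2$ in Theorem \ref{th:module} is optimal.

\subsection{Equivalence with matrix circuits}

Theorem \ref{th:lower} concerns the worst task of a given size. For
shallow networks, we also obtain a statement about every individual
task.

\begin{theorem}
\label{th:equiv}
Let $F_d:\R^{d\times d}\to\R^{d\times d}$, $d=1,2,\ldots$, be tasks, and
let $\alpha\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, the tasks are computed by networks
with $O(1)$ layers and $O(d^{\alpha+\epsilon})$ parameters.
\item[(b)] For every $\epsilon>0$, the tasks have matrix circuits of
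depth $O(1)$ and size $O(d^{\alpha+\epsilon})$.
\end{enumerate}
The same holds with $(\log d)^{O(1)}$ in place of $O(1)$ in both
statements, and in that case one head suffices.
\end{theorem}
\begin{proof}
Assume (a). A head is evaluated by forming the three matrices
$HW_l+B_l$, then $\Gamma$, and then $(HW_3+B_3)\Gamma$. Each of these
five products splits into $\lceil m/n\rceil$ product gates of order $n$.
A head is thus a circuit of size $O(mn+n^2)$ and depth $O(1)$, which
gives (b).

Assume (b), and take a circuit of size $S\ge d^2$ and depth $D$. For
$0<\delta\le1$, set $n=\lceil S^{1/2+\delta}\rceil$ and
$h=\lceil S^\delta\rceil$. Then $\oS=O(S^{1+\delta})$,
$\oS^{1+\delta/2}=O(n^2)$ and $\tau=O(1)$. Theorem \ref{th:main} gives
$L=O(D)$ and $m=O(nD)$, so there are $O(D^2S^{1+3\delta})$ parameters.
With $h=1$ instead, we have $L=O(D\log S)$ and $O(L^2S^{1+2\delta})$
parameters. Since $\delta$ is arbitrary, (a) follows.
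\end{proof}

We add some remarks.
\begin{itemize}
\item Theorem \ref{th:equiv} gives a precise form to the suggestion of
\cite{Hagiwara2025}. What linear attention adds to ordinary arithmetic
circuits is matrix multiplication at quadratic cost, and in exponent it
loses nothing in return.
\item With biases, the prompt needs no design (Theorem \ref{th:main}).
Without biases, one input form serves for all algorithms
(Theorem \ref{th:module}). Some such device is necessary, since an
unmasked LSA network commutes with $H\mapsto QH$ for every orthogonal
$Q$.
\item The constructions use additional tokens as working memory. The
lower bounds allow any number of them.
\end{itemize}

\section{Conclusions and future works}

We have shown that linear self-attention alone executes arbitrary
arithmetic algorithms at nearly the best possible rate of $n^2$
operations per layer. One fixed module suffices when the algorithm is
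written in the prompt. At small depth, the number of parameters needed
for a task is determined, in exponent, by its matrix circuit size.

Three questions remain. First, we do not know whether the factor
$\oS^\epsilon$ can be made polylogarithmic for exact computation; the
approximate construction achieves this with large weights. Second, for
few heads we have proved that $D$ and $\tau$ are separately necessary,
but not that their product is. Third, our results concern
representation, and they do not show that training finds these networks.

\appendix

\section{Implementation of specific algorithms}

\subsection{Networks with nonlinear components}

We here also allow gates for $\max\{0,x\}$, $e^x$ and $1/x$.

\begin{property}
\label{pr:nonlinear}
Consider such a circuit of size $S$ and depth $D$. Suppose that, on a
set of inputs, all its coefficients and values have absolute value at
most $R\ge2$. For $0<\delta<1$, set $\ell=D\log(RS)+\log(1/\delta)$.
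Then a matrix circuit of size $O(S\ell)$ and depth $O(D\ell)$
approximates it within $\delta$ on that set.
\end{property}
\begin{proof}
While all errors are at most $1/(2R)$, each gate amplifies the largest
error by at most $3R^2S$. It therefore suffices to approximate each
nonlinear gate within $\eta=\delta(2R)^{-1}(4R^2S)^{-D}$. The perturbed
arguments satisfy $|x|\le2R$, together with $e^x\le2R$ for an
exponential and $|x|\ge1/(2R)$ for a reciprocal. We use three standard
approximations, each with $O(j)$ gates.
\begin{itemize}
\item $(1+2^{-j}x)^{2^j}$ approximates $e^x$ within $e^xx^22^{-j}$ when
$2^j\ge4R$.
\item With $y=1-x^2/(4R^2)$, the product
$\frac{x}{4R^2}\prod_{i<j}(1+y^{2^i})$ equals $(1-y^{2^j})/x$. Its error
is at most $2R\exp(-2^j/(16R^4))$.
\item Let $s_0=x/(2R)$ and $s_{i+1}=s_i(3-s_i^2)/2$. The sign is
preserved, and $0\le1-|s_{i+1}|\le(1-|s_i|)^{3/2}$. Hence $x(1+s_j)/2$
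approximates $\max\{0,x\}$ within $R(2/3)^j$.
\end{itemize}
In each case $j=O(\log(R/\eta))=O(\ell)$ suffices.
\end{proof}

For example, take a transformer with softmax attention and ReLU
feed-forward layers, with $N$ tokens, width $d$, and boundedly many
layers and heads. It is such a circuit of size $O((N+d)^2)$ and constant
depth. Suppose that $R$ and $1/\delta$ are polynomial in $N+d$. By
Theorem \ref{th:module}, a fixed single-head LSA module of dimension
$O((N+d)^{1+\epsilon})$ simulates it within $\delta$ in $O(\log(N+d))$
iterations. The weights of the simulated transformer are supplied in the
prompt.

\subsection{A closed-form solution of ridge regression}

Let $X$ have $d$ columns and $O(d)$ rows, let $y$ be the labels and $z$
the query, and set $A=X^\top X+\lambda I_d$ with $\lambda>0$. Write
$\det(tI_d-A)=\sum_{i=0}^da_it^{d-i}$. By the Cayley--Hamilton theorem,
the ridge prediction is
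\begin{align}
\label{eq:ridge}
z^\top A^{-1}X^\top y=-\frac{1}{a_d}\sum_{i=0}^{d-1}a_i\,z^\top A^{d-1-i}X^\top y.
\end{align}
We follow \cite{Csanky,PS}. With $g=\lceil\sqrt{d+1}\rceil$, doubling
gives $A^i$ and $A^{gj}$ for $0\le i,j<g$ by $O(g)$ gates of order $d$.
The scalars $(z^\top A^i)(A^{gj}X^\top y)$ take $O(g)$ further gates.
The traces of $A^iA^{gj}$ are the entries of the product of a
$g\times d^2$ matrix and a $d^2\times g$ matrix, which takes $O(d^2/g)$
gates of order $g$.

Newton's identities have the form $(I-T)a=(1,0,\ldots,0)^\top$, where
$T$ is strictly lower triangular and linear in the traces. We solve them
by $(I-T)^{-1}=\prod_{2^j\le d}(I+T^{2^j})$. The whole circuit has size
$O(d^{5/2})$ and depth $O(\log d)$. Hence $O(\log d)$ iterations of one
module of dimension $O(d^{5/4+\epsilon})$ give the numerator and the
denominator of (\ref{eq:ridge}) exactly. One scalar division remains,
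which no polynomial network can perform exactly.

\subsection{Gradient descent for a general model}

Suppose that a loss is computed from the parameters and examples in an
$N\times d$ prompt by a matrix circuit of size $S\ge\max\{N,d\}^2$ and
depth $D$. In reverse differentiation \cite{BS}, each value needs one
affine gate over its outgoing wires, and each product gate needs two
product gates of the same order. A gradient step therefore has size
$O(S)$ and depth $O(D)$.

Let $T\le S$, $0<\epsilon\le1$ and $n=\lceil S^{1/2+\epsilon}\rceil$.
For $T$ steps we have $\oS=O(TS^{1+\epsilon})$ and
$\oS^{1+\epsilon/4}/n^2=O(T)$. By Theorem \ref{th:main}, these steps are
executed exactly in context by $O(TD\tau)$ layers of dimension $n$.

\begin{thebibliography}{99}
\bibitem{Akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma and
D. Zhou. What learning algorithm is in-context learning? Investigations
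with linear models. ICLR, 2023.
\bibitem{Arora} S. Arora et al. Zoology: Measuring and improving recall
in efficient language models. ICLR, 2024.
\bibitem{Bai} Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei.
Transformers as statisticians: Provable in-context learning with
in-context algorithm selection. NeurIPS, 2023.
\bibitem{BS} W. Baur and V. Strassen. The complexity of partial
derivatives. Theoret. Comput. Sci. 22, 1983.
\bibitem{Behrend} F. A. Behrend. On sets of integers which contain no
three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32,
1946.
\bibitem{Benes} V. E. Bene\v{s}. Mathematical Theory of Connecting
Networks and Telephone Traffic. Academic Press, 1965.
\bibitem{Brent} R. P. Brent. The parallel evaluation of general
arithmetic expressions. J. ACM 21, 1974.
\bibitem{Chiang} Y.-J. Chiang et al. External-memory graph algorithms.
SODA, 1995.
\bibitem{Csanky} L. Csanky. Fast parallel matrix inversion algorithms.
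SIAM J. Comput. 5, 1976.
\bibitem{Dao} T. Dao et al. Kaleidoscope: An efficient, learnable
representation for all structured linear maps. ICLR, 2020.
\bibitem{Giannou} A. Giannou et al. Looped transformers as programmable
computers. ICML, 2023.
\bibitem{Hagiwara2025} K. Hagiwara. An extension of linear
self-attention for in-context learning. arXiv:2503.23814, 2025.
\bibitem{Hagiwara2026} K. Hagiwara. In-context learning of solution to
simple linear regression task using transformer with masked linear
self-attention. arXiv:2611.02817, 2026.
\bibitem{Levine} Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua.
The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020.
\bibitem{Lie} Lie generation and optimal-depth representation for
unnormalized linear attention. arXiv:2612.06913, 2026.
\bibitem{Oswald} J. von Oswald et al. Transformers learn in-context by
gradient descent. ICML, 2023.
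\bibitem{PS} F. P. Preparata and D. V. Sarwate. An improved parallel
processor bound in fast matrix inversion. Inform. Process. Lett. 7, 1978.
\bibitem{Roy} A. Roy and S. Karmakar. Executing causal structure
learning with linear-attention transformers. arXiv:2610.10395, 2026.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six
points carrying three triangles. Colloq. Math. Soc. J\'anos Bolyai 18,
1978.
\bibitem{Sanford} C. Sanford, D. Hsu and M. Telgarsky. Transformers,
parallel computation, and logarithmic depth. ICML, 2024.
\bibitem{Strassen} V. Strassen. Relative bilinear complexity and matrix
multiplication. J. Reine Angew. Math. 375/376, 1987.
\bibitem{Valiant} L. G. Valiant. Universal circuits (preliminary
report). STOC, 1976.
\end{thebibliography}

\end{document}
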